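# How Many Counts Does Bayesian Stopping Need? The Price of Aggregation under Uncertain Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive self-consistency samples an LLM until its most likely answer can be identified. Huang, Ma and Zhou (2026) base this decision on the $L-1$ largest answer counts, and show that $L=3$ is asymptotically optimal when the answer frequencies are known. We bound what *any* rule of this kind must lose when the frequencies are uncertain. At error level $\delta$, the worst-case loss in expected samples is a factor polynomial in $1/\delta$ for $L=2$. It drops to $\Theta(\log(1/\delta))$ at $L=3$, and no larger fixed $L$ improves this order. If every candidate prior has weight at least $1/M$, with $2\le M\le\log(1/\delta)$, the factor is $\Theta(\sqrt{M\log(1/\delta)})$ for every $L\ge2$. In the limit $\delta\to0$ with $K$ answers, it is $(\frac14+o(1))\sqrt{(M-1)\log K}$ for large $K$, whether the rule tracks one count or $K-2$ counts.

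## 1 Introduction

Self-Consistency (SC) draws several responses from a Large Language Model (LLM) and returns the plurality answer (Wang et al., 2023). Adaptive Self-Consistency (ASC) saves calls by stopping once the vote is clear (Aggarwal et al., 2023). Huang, Ma and Zhou (2026), henceforth HMZ, save further calls with a prior on the *shape* of the answer distribution, that is, on its sorted probabilities. To keep the posterior tractable, they condition only on the $L-1$ largest counts. For a known shape, they prove that $L=3$ attains the rate of the exact posterior as the error level $\delta$ tends to zero.

In practice the shape is unknown, and one has a list of candidates from earlier questions. For this setting HMZ give a formula for the asymptotic rate and observe that $L=3$ need not be optimal. Their analysis leaves open how large the loss can be, and whether a larger $L$ or a better use of the same counts would remove it.

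We study the *price of aggregation*: the expected cost of the best rule that sees the whole history of the top $L-1$ counts, divided by that of the best rule that sees all the data. Both rules know the hyper-prior, and both costs are averaged over it. Write $\ell:=\log(1/\delta)$. Our contributions are as follows.

- **(i) A Tight Lower Bound for Every $L\ge3$.** If all candidates have weight at least $1/M$, the worst-case price is $\Theta(\min\{\sqrt{M\ell},\ell\})$. Two candidates force this loss, even when the aggregated rule is allowed error $\sqrt\delta$ (Theorem 3.1).
- **(ii) An Exponential Separation between $L=2$ and $L=3$.** For $M\le\ell$, the top count alone attains this order. With a rare candidate, however, $L=2$ can need $\Omega(\delta^{-1/2})$ samples where $L=3$ needs $O(\ell^2)$ (Theorem 3.4).
- **(iii) The Sharp Asymptotic Constant.** In the regime of HMZ, where $\delta\to0$ first, the worst-case price with $K$ answers is $(\frac14+o(1))\sqrt{(M-1)\log K}$ for all $2\le L\le K-1$. Their posterior rule attains this value (Theorem 4.1).

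| | $2\le M\le\ell$ | Arbitrary weights | $\delta\to0$, then $K\to\infty$ |
|---|---|---|---|
| $L=2$ | $\Theta(\sqrt{M\ell})$ | $\Omega(\delta^{-1/2}/\ell^2)$ and $O(1/\delta)$ | $\sim\frac14\sqrt{(M-1)\log K}$ |
| $L\ge3$ | $\Theta(\sqrt{M\ell})$ | $\Theta(\ell)$ | the same, for $L\le K-1$ |

In the worst case, then, three is not enough for optimality, but going beyond three does not improve the order of the price. The obstacle is that rare answers, which have no chance of winning the vote, can reveal which kind of question is being asked.

### 1.1 Related Literature

The closest work is HMZ, whose model and aggregation scheme we adopt. Our proofs do not use their rate formulas. Shah et al. (2020) and Jain et al. (2022) determine the asymptotic cost of prior-free mode identification. Ota et al. (2026) give prior-free upper and lower bounds for certifying a specified answer, with no dependence on $K$. Huang, Zhang, Ma, Zhou and Zhou (2026) quantify the gain from feedback richer than answer labels, whereas we quantify the loss from coarser feedback. Jang et al. (2024) study best-arm identification with error and cost averaged over a prior, as we do. We know of no earlier worst-case bound on the price of aggregation under an uncertain prior.

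Several tools are borrowed. Lemma A.1 applies the sequential change of measure (Kaufmann et al., 2016) to permuted instances, in the spirit of Simchowitz et al. (2017). Lemma A.3 is a crude form of the rank-verification theorem of Hung and Fithian (2019), proved by their conditioning argument. We also use collision counting (Goldreich and Ron, 2000) and stopping on the size of the lead (Bechhofer et al., 1968). The auxiliary process in the proof of Theorem 3.4 is modeled on a random walk conditioned to stay nonnegative.

### 1.2 Organization

Section 2 defines the price. Section 3 bounds it at finite confidence, and Section 4 finds its asymptotic constant. Appendix A proves the theorems, and Appendix B proves the auxiliary lemmas.

## 2 Stopping with Aggregated Counts

### 2.1 Model Formulation

A *shape* is a probability vector $\pi=(p_1,\dots,p_K)$ with $p_1>p_2\ge\dots\ge p_K\ge0$. A *hyper-prior* $\lambda$ is a finitely supported distribution on shapes. We call it *$M$-balanced* if every shape in its support has weight at least $1/M$. A uniform choice from a list of $M$ candidates is $M$-balanced, and $M=\infty$ imposes no restriction. A shape is drawn from $\lambda$, and answers are then drawn IID from that shape.

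**Observation Model.** A rule sees only which samples are equal. After $n$ samples, $N_i$ is the count of the hidden label $i$, and $n_1\ge n_2\ge\cdots$ are the sorted counts, padded with zeros. A *leader* is an answer with count $n_1$.

**Stopping Rule.** A *rule* is a possibly randomized stopping time $\tau\ge1$. It returns a uniformly chosen leader, and its *error* is the probability that this answer is not the mode. Returning a leader loses nothing: in any assignment of labels to observed answers, swapping label 1 onto a leader cannot decrease the likelihood.

An *$L$-rule* decides when to stop using only the current and past values of $(n,n_1,\dots,n_{L-1})$ and its own randomness.

**Example 2.1.** The rule $n^{\star,L}$ of HMZ stops when the posterior probability of a correct return, given the current $(n,n_1,\dots,n_{L-1})$, reaches $1-\delta$. It is an $L$-rule, and it remains one under any recalibration of its threshold. The case $L=K$ uses the exact posterior.

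### 2.2 The Price of Aggregation

Let $\mathrm{OPT}(\lambda,\delta)$ be the infimum of $\mathbb E[\tau]$ over rules with error at most $\delta$, where cost and error are averaged over $\lambda$. Let $\mathrm{OPT}_L(\lambda,\delta)$ be the same infimum over $L$-rules. Define
$$
\mathrm{Price}_L(\delta,M):=\sup_{\lambda}\frac{\mathrm{OPT}_L(\lambda,2\delta)}{\mathrm{OPT}(\lambda,\delta)},
$$
where $\lambda$ ranges over $M$-balanced hyper-priors with any number of answers. The aggregated rule gets twice the error budget, so a lower bound cannot come from a finely tuned $\delta$.

Throughout, $c$ and $C$ are positive absolute constants, and $\delta$ is below a sufficiently small absolute constant.

## 3 The Price at Finite Confidence

### 3.1 Tight Bounds for $L\ge3$

**Theorem 3.1 (Price of Aggregation for $L\ge3$).** *For every $L\ge3$ and $2\le M\le\infty$,*
$$
c\min\{\sqrt{M\ell},\,\ell\}\le\mathrm{Price}_L(\delta,M)\le C\min\{\sqrt{M\ell},\,\ell\}.
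$$
*The lower bound is attained by two shapes on $K\le(2L/\delta)^{16}$ answers. It still holds when the $L$-rule is allowed error $\sqrt\delta$.*

**Remark 3.2.** In the hard instance, the common shape has one answer of probability $a$ and a diffuse background. Three occurrences identify its mode, at cost $O(1/a)$. The other shape has a mode of probability about $sa$ and a runner-up of probability $e^{-s}a$, so it costs about $\ell/(s^2a)$. The two backgrounds have slightly different collision rates. The full data reveal this difference, but the top counts do not.

An $L$-rule must therefore exclude the possibility that its leader is the runner-up of the second shape. Evidence against this arrives at rate $O(sa)$, so the rule needs about $\ell/(sa)$ samples. Taking $s=\sqrt{\ell/M}$ gives the bound.

**Remark 3.3.** If $K\ge(2/\delta)^{32}$, the lower bound covers every $L\le K^{1/32}$. Avoiding it therefore requires $L$ to grow polynomially in $K$, while the running time of the posterior computation in HMZ grows exponentially in $L$.

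### 3.2 The Value of the Second Count

**Theorem 3.4 (Price of Aggregation for $L=2$).**

- *(a) If $\lambda$ is $M$-balanced on $K$ answers and $2\le M\le\ell$, then*
$$
\mathrm{OPT}_2(\lambda,\delta)\le C\left(M+\sqrt{M\min\{\ell,\log K\}}\right)\mathrm{OPT}(\lambda,\delta).
$$
- *(b) There is a hyper-prior on two shapes with $O(\ell^4)$ answers for which*
$$
\mathrm{OPT}_3(\lambda,\delta)\le C\ell^2\qquad\text{and}\qquad\mathrm{OPT}_2(\lambda,2\delta)\ge c\,\delta^{-1/2}.
$$
*Moreover, $c\,\delta^{-1/2}/\ell^2\le\mathrm{Price}_2(\delta,\infty)\le2/\delta$.*

**Remark 3.5.** Every 2-rule is a 3-rule, so part (a) and Theorem 3.1 give $\mathrm{Price}_2(\delta,M)=\Theta(\sqrt{M\ell})$ for $2\le M\le\ell$. Part (a) also shows that, for fixed $M$, any instance attaining this order needs polynomially many answers in $1/\delta$.

**Remark 3.6.** HMZ note that their $L=2$ posterior can be slow on a shape whose top probability is close to another shape's second probability. Part (b) builds on this observation. It applies to every 2-rule, and its benchmark includes the cost of resolving the near-tied shape.

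## 4 The Price in the High-Confidence Limit

We now fix the hyper-prior before sending $\delta$ to zero, as HMZ do.

**Theorem 4.1 (Sharp Asymptotic Price).** *Fix $2\le M<\infty$. As $K\to\infty$, uniformly over $2\le L\le K-1$,*
$$
\sup_\lambda\ \limsup_{\delta\to0}\frac{\mathrm{OPT}_L(\lambda,\delta)}{\mathrm{OPT}(\lambda,\delta)}=\left(\frac14+o(1)\right)\sqrt{(M-1)\log K},
$$
*where $\lambda$ ranges over $M$-balanced hyper-priors on $K$ answers. The same formula holds for the ratio $\mathbb E[n^{\star,L}]/\mathbb E[n^{\star,K}]$.*

**Remark 4.2.** To leading order, no other use of the top counts has a better worst-case ratio than the rule of HMZ. The ratio is nevertheless unbounded for two equally likely priors. Merging just the two smallest counts, which is the case $L=K-1$, already incurs the full price.

**Remark 4.3.** The constant comes from a forest. Link each badly delayed shape to the candidate that delays it most. The top probability increases along every link, so there are no cycles. The average delay is then bounded by a quadratic form on this forest, and a star attains the bound.

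## 5 Conclusion

The optimality of $L=3$ for a known prior does not extend to uncertain priors, even up to a constant factor. Neither a larger fixed $L$ nor a better $L$-rule restores it. Still, $L=3$ is the smallest aggregation level whose price is logarithmic for all hyper-priors.

Three limitations remain. (i) *The exponent for $L=2$:* with arbitrary weights, we locate it only between $1/2$ and $1$. (ii) *Worst-case instances:* our examples have many rare answers, so they do not conflict with the good empirical performance reported by HMZ, and we ran no experiments. (iii) *Other statistics:* our examples for $L\ge3$ are solved by also counting collisions or distinct answers, and we do not know the best cheap summary in general.

## A Appendix: Proof of Main Results

For a given rule, let $T_\pi$ and $\delta_\pi$ be its mean and error under $\pi$. Uniform tie-breaking gives
$$
\mathbb P_\pi(\text{the mode is not the unique leader at }\tau)\le2\delta_\pi. \tag{1}
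$$
Rules do not see labels, so our examples may list probabilities out of order. We write $(x,y;D)$ for the distribution with mass $x$ on label 1, mass $y$ on label 2, and the rest spread evenly over $D$ *background* labels.

Let $\varphi(x,y):=x\log(x/y)-x+y$, and note that $\varphi(x,y)\le(x-y)^2/y$. For a binomial variable $N$ with mean $\mu$ and for $t\ge0$, the Chernoff bounds are
$$
\mathbb P(N\le\mu-t)\le e^{-t^2/(2\mu)},\qquad\mathbb P(N\ge\mu+t)\le e^{-\varphi(\mu+t,\mu)}.
$$
For $i\ge2$ and $\alpha,\beta>0$, the multinomial generating function gives
$$
\mathbb E[\alpha^{N_1}\beta^{N_i}]\le\exp\{np_1(\alpha-1)+np_i(\beta-1)\}. \tag{2}
$$
Taking $\beta=1/\alpha=\sqrt{p_1/p_i}$ yields
$$
\mathbb P(N_i\ge N_1)\le e^{-n(\sqrt{p_1}-\sqrt{p_i})^2}. \tag{3}
$$
If label $i$ is at most $\rho\le1/8$ times as likely as label $j$, then for every integer $k\ge1$,
$$
\mathbb P(N_i\ge\max\{N_j,k\}\text{ at some time})\le\sum_{m\ge k}\binom{2m}{m}\rho^m\le2(4\rho)^k. \tag{4}
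$$
Indeed, for some $m\ge k$, label $i$ must supply at least $m$ of the first $2m$ draws from $\{i,j\}$. Finally, data processing gives, for any two laws and any event $E$,
$$
\mathrm D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2. \tag{5}
$$

For a shape $\pi$, put $\Delta:=p_1-p_2$ and $J_i:=(p_1-p_i)\log(p_1/p_i)$, with $J_i=\infty$ if $p_i=0$. All lemmas are proved in Appendix B.

**Lemma A.1.** *If $T_\pi<\infty$ and $\delta_\pi\le1/8$, then*
$$
T_\pi p_1\ge\tfrac12,\qquad T_\pi J_2\ge(1-\delta_\pi)\log(1/\delta_\pi)-\log2,\qquad\sum_{i\ge2}e^{-2T_\pi J_i}\le4\delta_\pi .
$$

**Lemma A.2.** *Suppose $\sum_{i\ge2}e^{-2TJ_i}\le\gamma$ and $n\ge16T$. Outside an event of probability at most $e^{-n\Delta^2/(32p_1)}+\gamma^{n/(16T)}$, the mode is the unique leader and $(n_1-n_2)^2/n_1\ge n\Delta^2/(16p_1)$. Moreover, $\Delta^2/p_1\ge p_1/4$ if $p_2\le p_1/2$, and $\Delta^2/p_1\ge J_2/2$ otherwise.*

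**Lemma A.3.** *For every shape, every $n\ge1$ and every $h\ge4$,*
$$
\mathbb P\big((n_1-n_2)^2\ge hn_1\text{ and the leader is not the mode}\big)\le e^{-h/16}.
$$

Our finite-confidence upper bounds apply a test at *checkpoints* $m,2m,4m,\dots$ and stop when it passes. Any such rule satisfies
$$
\mathbb E[\tau]\le m+\sum_{\text{checkpoints }n}n\cdot\mathbb P(\text{the test fails at }n). \tag{6}
$$

### Proof of Theorem 3.1

**Construction.** For the lower bound it suffices to treat $2\le M\le\ell$. Set
$$
s:=\sqrt{\ell/M},\quad z:=\lceil L/\delta\rceil,\quad a:=z^{-10},\quad D:=z^{16},\quad D':=z^{16}+z^{15}.
$$
Give weight $1-1/M$ to $P:=(a,0;D)$ and weight $1/M$ to $Q:=(ae^{-s},8sa;D')$. The mode of $Q$ is label 2, and $K=D'+2\le(2L/\delta)^{16}$.

Let $H:=\lceil\ell^2\rceil/a$. With either background size, the probability that some background label appears three times by time $H$ is at most
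$$
H^3/D^2=O(\ell^6\delta^2). \tag{7}
$$

**A fast unrestricted rule.** Draw $m:=1/a$ samples, and let $Y$ be the number of equal pairs. Under a distribution $(x_i)$, we have $\mathbb E[Y]=\binom m2\sum x_i^2$. Disjoint pairs are independent, so $\operatorname{Var}(Y)\le m^2\sum x_i^2+m^3\sum x_i^3$. Hence
$$
\mathbb E_P[Y]=\tfrac12z^4+O(1),\qquad\mathbb E_Q[Y]=\tfrac12z^4-\tfrac12z^3+O(z^2),
$$
and both variances are $O(z^4)$. By Chebyshev's inequality, comparing $Y$ with $z^4/2-z^3/4$ identifies the shape with error $O(\delta^2)$. If the guess is $P$, continue until $n_1\ge3$. If it is $Q$, continue until $n_1\ge k:=\lceil2\ell/s\rceil$, noting that $3\le k\le3\ell/s$.

The mode has $k$ occurrences by time $H$, except with probability $e^{-\ell^2/8}$. Exclude this exception, a wrong guess, and the event in (7). An error can then occur only under $Q$, and only if $N_1\ge\max\{N_2,k\}$ at some time. By (4) with $\rho=e^{-s}/8$, this has probability at most $e^{-sk}\le\delta^2$. The total error is therefore at most $\delta$.

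Waiting for further occurrences of the mode shows that
$$
T_P\le\frac{1+3+O(\delta^2k)}a\le\frac5a,\qquad T_Q\le\frac1a+\frac k{8sa}\le\frac Ma.
$$
Thus $\mathrm{OPT}(\lambda,\delta)\le6/a$.

**Every $L$-rule is slow.** Take an $L$-rule with error at most $\sqrt\delta$, so that $\delta_P\le2\sqrt\delta$ and $\delta_Q\le\ell\sqrt\delta$. Put $n:=\lfloor\ell/(100sa)\rfloor\le H$ and
$$
E:=\{\tau\le n\text{ and label 1 is the unique leader at }\tau\}.
$$
Then $\mathbb P_Q(E)\le\ell\sqrt\delta$. The intermediate distribution $P':=(a,0;D')$ satisfies
$$
\mathrm D_{\mathrm{KL}}(P'\|Q)=as+(1-a)\log\frac{1-a}{1-ae^{-s}-8sa}\le11sa.
$$
Applying (5) to $n$ samples gives
$$
\mathbb P_{P'}(E)\le\frac{0.11\ell+\log2}{\ell/2-\log\ell}\le\frac14.
$$

Now couple the samples from $P$ and $P'$, using the same positions for label 1 and the same internal randomness. Suppose that their equality patterns agree so far and contain $b$ distinct background labels. The next background draw repeats a uniformly chosen one of these labels with probability $b/D$ under $P$, and $b/D'$ under $P'$. We can thus arrange that the patterns separate only at a repeat under $P$, and then with conditional probability $1-D/D'\le1/z$. With probability at least $1-L/z$, they agree through the $L$-th background repeat.

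Suppose also that neither sample has a background triple by time $H$. From the $L$-th repeat until time $H$, the $L$ largest background counts then equal 2 in both samples. So these counts, and $N_1$, agree at all times up to $H$, and $E$ occurs in both samples or in neither. By (7), $\mathbb P_P(E)\le1/4+O(\delta)$.

It follows from (1) that $\mathbb P_P(\tau\le n)\le1/2$. Hence $\mathbb E[\tau]\ge n/4\ge c\sqrt{M\ell}/a$, which proves the lower bound.

**Upper bound.** For $M\le\ell$, use Theorem 3.4(a), which is proved independently below. It remains to bound $\mathrm{Price}_3(\delta,\infty)$ by $C\ell$.

Fix a reference rule with error at most $\delta$ and finite mean $\bar T$, and let $T_\pi,\delta_\pi$ refer to it. Put
$$
r:=\lceil\log_2(2/\delta)\rceil,\qquad h:=16\log(2r/\delta).
$$
At the checkpoints $2^j\lceil\bar T\rceil$ with $0\le j<r$, stop if $(n_1-n_2)^2\ge hn_1$. Otherwise stop at $N:=2^r\lceil\bar T\rceil$, which lies in $[2\bar T/\delta,\,8\bar T/\delta]$.

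By Lemma A.3, the early stops contribute error at most $\delta/2$. Plurality at time $N$ is at least as accurate as the reference rule truncated at $N$, so its error is at most $\delta+\bar T/N\le3\delta/2$. The total is at most $2\delta$.

Shapes with $\delta_\pi>1/8$ have total weight at most $8\delta$, so they contribute at most $64\bar T$ to the cost. For every other shape, Lemma A.1 lets us apply Lemma A.2 with $T=T_\pi$ and $\gamma=1/2$, and the two lemmas give $\Delta^2/p_1\ge1/(8T_\pi)$. For $n\ge128hT_\pi$, the test therefore fails with probability at most $2e^{-n/(256T_\pi)}$. By (6), the cost under this shape is $O(\bar T+hT_\pi)$. Averaging gives $O(\ell\bar T)$. ∎

### Proof of Theorem 3.4

**Part (a): the rule and its error.** Fix a reference rule with error at most $\delta$ and finite mean $\bar T$. Let $T:=\max_\pi T_\pi\le M\bar T$. Since $4\delta_\pi\le4\ell\delta\le\sqrt\delta$, Lemma A.1 gives, for every candidate,
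$$
T_\pi p_1\ge\tfrac12,\qquad T_\pi J_2\ge\ell/4,\qquad\sum_{i\ge2}e^{-2TJ_i}\le\sqrt\delta. \tag{8}
$$
Let $A:=2^{19}$. At the checkpoints $n=2^j\lceil AT\rceil$ with $j\ge0$, stop if
$$
n_1\ge AT\min\{1,\ell/n\}. \tag{9}
$$

Fix a candidate. Call a checkpoint *late* if $n\Delta^2/p_1\ge64\ell$, and *early* otherwise. By Lemma A.2, the late checkpoints contribute error at most
$$
\sum_{j\ge0}\big(\delta^{2\cdot2^j}+\delta^{2^jA/32}\big)\le4\delta^2.
$$
If $p_2>p_1/2$, then $\Delta^2/p_1\ge\ell/(8T)$ and every checkpoint is late. Otherwise, early checkpoints satisfy $np_1<256\ell$, and by (8) there are $O(\log\ell)$ of them.

At an early checkpoint, the threshold in (9) is at least $k:=ATp_1/256$. Apply (2) with $\alpha=1$ and $\beta=p_1/p_i$, omitting labels of probability zero. Since $p_1\log(p_1/p_i)\ge J_i$,
$$
\sum_{i\ge2}\mathbb P(N_i\ge k)\le e^{np_1}\sum_{i\ge2}e^{-ATJ_i/256}\le e^{256\ell}(\sqrt\delta)^{A/512}=\delta^{256}.
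$$
The total error is thus at most $\delta$.

**Part (a): the cost.** The threshold in (9) is at most $np_1/2$ once
$$
n\ge m_\pi:=\min\left\{2AT/p_1,\ \sqrt{2AT\ell/p_1}\right\}.
$$
The test then fails with probability at most $e^{-np_1/8}$. By (6) and $1/p_1\le2T$, the cost is $O(T+m_\pi)$.

If $p_1\ge1/2$, then $m_\pi=O(T)$. If $p_1<1/2$, then $p_2>p_1/K$, so
$$
J_2\le p_1\log K. \tag{10}
$$
With (8), this gives $\ell/p_1\le4T_\pi\min\{\ell,\log K\}$. In both cases the cost is $O\big(T+\sqrt{TT_\pi\min\{\ell,\log K\}}\big)$. Jensen's inequality and $T\le M\bar T$ prove part (a).

**Part (b): construction and a fast 3-rule.** Set $a:=1/\ell$, $\varepsilon:=\delta^{1/4}$ and $D:=\lceil\ell^4\rceil$. Give weight $1-\sqrt\delta$ to $P:=(a,0;D)$ and weight $\sqrt\delta$ to $Q:=(a(1-\varepsilon),a;D)$.

Draw $m:=\lceil64\ell/a\rceil$ samples and stop if $n_2<am/2$. Otherwise stop at $N:=\lceil8\ell/(a\varepsilon^2)\rceil$. By the Chernoff bounds, the following holds at time $m$ with probability $1-O(D\delta^2)$: every label of probability at least $3a/4$ has count above $am/2$, and every background label has count below $am/2$.

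On this event, the rule stops correctly under $P$ and continues under $Q$. By (3), plurality at time $N$ errs under $Q$ with probability at most $(D+1)e^{-Na\varepsilon^2/4}=O(D\delta^2)$. So the error is at most $\delta$, and the cost is at most $m+N(\sqrt\delta+O(D\delta^2))=O(\ell^2)$.

**Part (b): hiding a competitor.** We modify a sample from $P$ by inserting label 2 without letting it overtake label 1. Let $d:=N_1-N_2$ be the current lead in the modified sample, and put $r(d):=d/(d+2)$. Each background draw is relabeled as 2 with probability $ar(d)/(1-a)$. Call the resulting law $\widetilde{\mathbb P}$. Its next draw has distribution $(a,ar(d);D)$, and $d\ge0$ always, since $r(0)=0$.

By (4) with $k=2$ and $\rho=1/(aD)$, with probability at least $1-32/\ell^2$ no background count in the original sample ever exceeds $\max\{N_1,1\}$. On this event, both samples have top count $\max\{N_1,1\}$ at all times. Every 2-rule therefore satisfies
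$$
\widetilde{\mathbb P}(\tau\le n)\ge\mathbb P_P(\tau\le n)-32/\ell^2. \tag{11}
$$

Next we bound the divergence of $\widetilde{\mathbb P}$ from $\mathbb P_Q$. Write $r=r(d)$ and
$$
v(d):=\frac{(1-r)^2}{1+r}=\frac2{(d+1)(d+2)}.
$$
The inequality $\log r\le-2(1-r)/(1+r)$ gives $\varphi(r,1)\le v(d)$. The conditional divergence of one draw is thus
$$
\begin{aligned}
&\varphi(a,a(1-\varepsilon))+a\,\varphi(r,1)+\varphi(1-a-ar,\,1-2a+a\varepsilon)\\
&\qquad\le2a\varepsilon^2+av(d)+2a^2\big((1-r)^2+\varepsilon^2\big)\le3a\varepsilon^2+(1+4a)\,av(d).
\end{aligned}
$$
To sum this over time, let $V(d):=\sum_{j=0}^{d-1}2/(j+2)\le2\log(d+1)$. The lead rises with probability $a$ and falls with probability $ar$. The conditional expected increments of $V(d)$ and $d^2$ are therefore
$$
\frac{2a}{d+2}-\frac{2ar}{d+1}=av(d)\qquad\text{and}\qquad a\,\frac{6d+2}{d+2}\le6a.
$$
At time $n$, Jensen's inequality gives $\widetilde{\mathbb E}[V(d)]\le\log\widetilde{\mathbb E}[(d+1)^2]\le\log(2+12an)$. By the chain rule, the laws of the first $n$ samples satisfy
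$$
\mathrm D_{\mathrm{KL}}(\widetilde{\mathbb P}\|\mathbb P_Q)\le3an\varepsilon^2+(1+4a)\log(2+12an). \tag{12}
$$

**Part (b): the lower bound.** Take $n:=\lfloor10^{-4}/(a\sqrt\delta)\rfloor$. Then $\log(2+12an)\le\ell/2-6.6$, so the right side of (12) is at most $\ell/2-4.5$.

Suppose that a 2-rule has error at most $2\delta$ and $T_P\le n/\ell$. Let $E:=\{\tau\le n\text{ and }N_1\ge N_2\text{ at }\tau\}$. Markov's inequality and (11) give $\widetilde{\mathbb P}(E)\ge1-2/\ell$. Since the mode of $Q$ is label 2, (1) gives $\mathbb P_Q(E)\le4\sqrt\delta$. By (5), the divergence in (12) is at least
$$
(1-2/\ell)(\ell/2-\log4)-\log2\ge\ell/2-4,
$$
which is a contradiction. Hence $T_P>n/\ell$, and $\mathrm{OPT}_2(\lambda,2\delta)\ge c\,\delta^{-1/2}$.

Finally, take any hyper-prior and any rule with error at most $\delta$ and mean $\bar T$. Plurality at the fixed time $\lceil\bar T/\delta\rceil$ is at least as accurate as this rule truncated there, so its error is at most $2\delta$. Thus $\mathrm{Price}_2(\delta,\infty)\le2/\delta$. ∎

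### Proof of Theorem 4.1

The following lemma lets us treat both ratios together.

**Lemma A.4.** *Fix $\lambda$ and $2\le L\le K$.*

- *(a) Let $S_n$ be events determined by $(n,n_1,\dots,n_{L-1})$, with $\mathbb P(S_n\text{ and plurality errs at }n)\le\delta/(2n^2)$. Then $\mathrm{OPT}_L(\lambda,\delta)$ and $\mathbb E[n^{\star,L}]$ are both at most $2+\sum_{n\ge1}\mathbb P(S_n^c)$.*
- *(b) The error of $n^{\star,L}$ is $O_\lambda(\delta\ell)$.*

Accordingly, we bound costs from above through such events, and from below for all rules with error $O_\lambda(\delta\ell)$. Write
$$
\theta_n:=\log(2Kn^2/\delta),\quad u_\pi:=\log(p_1/p_2),\quad t_\pi:=1/J_2,\quad W:=\sum_\pi\lambda_\pi t_\pi .
$$
By Lemma A.1, every such rule has cost at least $(1-o(1))\ell W$ as $\delta\to0$. If $W=0$, the only shape is a point mass and both ratios equal 1. We therefore assume $W>0$.

**Upper bound: the events.** Fix $\eta\in(0,1/2)$. Choose $U\ge e$ such that $2\log u\le\eta u$ for all $u\ge U$. Call a candidate $q$ *steep* if $U\le u_q<\infty$. Put $\kappa:=\tanh(U/4)/U\le1/4$ and $t_{\max}:=\max_\pi t_\pi\le MW$. Let $S_n$ be the event that
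$$
n\kappa\ge t_{\max}\theta_n\qquad\text{and}\qquad(1-\eta)(nq_1+n_1u_q)\ge\theta_n\ \text{ for every steep }q.
$$
This event depends only on $(n,n_1)$.

To check the error condition, it suffices to show that under each candidate $q$ and for each $i\ge2$, the probability that $S_n$ holds and $i$ is a leader is at most $e^{-\theta_n}$. Write $u=u_q$.

- If $u=\infty$, label $i$ never appears.
- If $u<U$, then $(\sqrt{q_1}-\sqrt{q_2})^2=\tanh(u/4)/(u\,t_q)\ge\kappa/t_{\max}$, and (3) applies.
- If $q$ is steep, use (2) with $\alpha=1/u$ and $\beta=e^u/u$. Its right side is at most $e^{-(1-\eta)nq_1}$. When $i$ is a leader, $\alpha^{N_1}\beta^{N_i}\ge(\alpha\beta)^{N_i}\ge e^{(1-\eta)un_1}$. Markov's inequality gives the claim.

For a candidate $p$, define
$$
\sigma_p:=\max\left\{\frac{t_{\max}}\kappa,\ \max_{q\text{ steep}}\frac1{(1-\eta)(q_1+p_1u_q)}\right\}.
$$
Fix $\xi>0$. For small $\delta$ and $n\ge(1+\xi)\ell\sigma_p$, the event $S_n$ can fail only if $N_1/n$ is below $p_1$ by a fixed amount. This has probability exponentially small in $n$. Hence $\sum_n\mathbb P_p(S_n^c)\le(1+o(1))\ell\sigma_p$, and the limit superior of each ratio is at most $\sum_p\lambda_p\sigma_p/W$.

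**Upper bound: the forest.** Call $p$ *delayed* if $\sigma_p>t_{\max}/\kappa$, and let its parent $f(p)=q$ attain the maximum in $\sigma_p$. Then $q_1>2p_1$. Otherwise $p_1u_q\ge q_1u_q/2\ge1/(2t_q)$, which would give $\sigma_p\le4t_{\max}\le t_{\max}/\kappa$.

The parent links therefore form a forest, and every delayed $p$ has $p_1<1/2$. By (10), $p_1\ge1/(t_p\log K)$. So
$$
q_1+p_1u_q\ge2\sqrt{p_1q_1u_q}\ge\frac2{\sqrt{t_pt_q\log K}}.
$$
Put $w_p:=\lambda_pt_p$. A forest is bipartite, so $\sum w_pw_{f(p)}\le W^2/4$, where the sum is over delayed $p$. At least one candidate is a root, so $\sum\lambda_p/\lambda_{f(p)}\le M(1-1/M)=M-1$. By the Cauchy–Schwarz inequality,
$$
\sum_{p\text{ delayed}}\lambda_p\sqrt{t_pt_{f(p)}}=\sum_{p\text{ delayed}}\sqrt{\frac{\lambda_p}{\lambda_{f(p)}}}\sqrt{w_pw_{f(p)}}\le\frac W2\sqrt{M-1}.
$$
We conclude that
$$
\frac1W\sum_p\lambda_p\sigma_p\le\frac M\kappa+\frac{\sqrt{(M-1)\log K}}{4(1-\eta)}.
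$$
Letting $K\to\infty$ and then $\eta\to0$ proves the upper bound.

**Lower bound: construction.** Every $L$-rule with $L\le K-1$ is a $(K-1)$-rule, so one example serves all $L$. Set
$$
\Lambda:=\log K,\quad s:=\sqrt{\frac\Lambda{M-1}},\quad a:=\Lambda^{-2},\quad\zeta:=K^{-3},\quad b:=\frac{1-a-2\zeta}{K-3}.
$$
With $\nu:=(1-sa-sae^{-s})/(1-a-b)$, define three distributions on $K$ labels:
$$
\begin{aligned}
P&:=(a,\ b,\ b,\dots,b,\ \zeta,\ \zeta),\\
P'&:=(a,\ b,\ b,\dots,b,\ 2\zeta,\ 0),\\
Q&:=(sae^{-s},\ sa,\ \nu b,\dots,\nu b,\ 2\nu\zeta,\ 0).
\end{aligned}
$$
Give weight $1-1/M$ to $P$ and weight $1/M$ to $Q$. For large $K$, the mode of $Q$ is label 2, its runner-up is label 1, and $u_Q=s\le u_P$. As $K\to\infty$,
$$
t_P\sim\frac1{a\Lambda},\qquad t_Q\sim\frac1{as^2},\qquad W\sim\frac{2(M-1)}{Ma\Lambda},
$$
and
$$
I:=\mathrm D_{\mathrm{KL}}(P'\|Q)\le as+\log(1/\nu)\le(2+o(1))as.
$$

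**Lower bound: the cost with all counts.** Fix a large $K$. Let $S_n:=\{(n_1-n_2)u\ge\theta_n\}$, where $u=u_P$ if all $K$ answers have appeared and $u=u_Q$ otherwise. Under either candidate $\pi$ we always have $u\le u_\pi$.

Inequality (2) with $\beta=1/\alpha=p_1/p_i$ shows that a given wrong label leads the mode by $\theta_n/u_\pi$ with probability at most $e^{-\theta_n}$. So Lemma A.4(a) applies with $L=K$. Under $P$, the probability that some answer is still unseen at time $n$ decays exponentially. Under both candidates, so does the probability of any fixed deviation of the empirical frequencies. Hence $\mathrm{OPT}(\lambda,\delta)$ and $\mathbb E[n^{\star,K}]$ are at most $(1+o(1))\ell W$ as $\delta\to0$.

**Lower bound: the cost with aggregation.** Obtain a $P'$-sample from a $P$-sample by merging its last two labels. Let $G$ be the event that the merged count never exceeds any of $N_1,\dots,N_{K-2}$. By (4) with $k=1$, we have $\mathbb P(G^c)=O(K\zeta/b)=O(1/K)$. On $G$, the two samples have the same top $K-2$ counts at all times.

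Take a $(K-1)$-rule with error $O_\lambda(\delta\ell)$. Fix $\xi\in(0,1)$ and put $n:=\lfloor(1-\xi)\ell/I\rfloor$. Let $E$ be the event that $\tau\le n$ and label 1 is the unique leader at $\tau$. Then $\mathbb P_Q(E)=O_\lambda(\delta\ell)$. By the law of large numbers for the log-likelihood ratio,
$$
\mathbb P_{P'}(E)\le e^{(1+\xi)nI}\,\mathbb P_Q(E)+o(1)\longrightarrow0\qquad(\delta\to0).
$$
The coupling and (1) give $\mathbb P_P(\tau\le n)\le\mathbb P(G^c)+o(1)$. Letting $\xi\to0$, we obtain $\liminf_{\delta\to0}T_P/\ell\ge\mathbb P(G)/I$. As $K\to\infty$, both limiting ratios are therefore at least
$$
\frac{(1-1/M)\,\mathbb P(G)}{IW}\ge(1-o(1))\frac\Lambda{4s}=\left(\frac14-o(1)\right)\sqrt{(M-1)\log K}.\qquad∎
$$

## B Appendix: Proof of Auxiliary Results

**Proof of Lemma A.1.** A correct return requires the mode to have appeared. By Wald's identity, its expected count at $\tau$ is $T_\pi p_1$, so $T_\pi p_1\ge7/8$.

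For $i\ge2$ with $p_i>0$, let $x_i$ be the probability of returning label $i$. Swap $p_1$ and $p_i$. Since the rule does not see labels, it now returns label 1 with probability $x_i$. By Wald's identity, the divergence between the two stopped experiments is $T_\pi J_i$. Applying (5) to the event that label 1 is returned gives
$$
T_\pi J_i\ge(1-\delta_\pi)\log(1/x_i)-\log2.
$$
Since $x_2\le\delta_\pi$, the second claim follows. The display also gives $e^{-2T_\pi J_i}\le4x_i$, and summing over $i$ proves the third claim. Labels with $p_i=0$ satisfy both bounds trivially. ∎

**Proof of Lemma A.2.** The lower-tail bound gives $\mathbb P(N_1<n(p_1-\Delta/4))\le e^{-n\Delta^2/(32p_1)}$. For $i\ge2$ with $p_i>0$, let $x:=(p_1+p_i)/2\ge\sqrt{p_1p_i}$. By concavity of the logarithm,
$$
\varphi(x,p_i)=\int_{p_i}^x\log(t/p_i)\,dt\ge\tfrac12(x-p_i)\log(x/p_i)\ge J_i/8.
$$
Since $x\le p_1-\Delta/2$ and $n\ge16T$,
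$$
\sum_{i\ge2}\mathbb P\big(N_i>n(p_1-\Delta/2)\big)\le\sum_{i\ge2}e^{-nJ_i/8}\le\gamma^{n/(16T)}.
$$
Outside these events, the mode is the unique leader. The bound on $(n_1-n_2)^2/n_1$ follows because this expression increases in $n_1$ and decreases in $n_2$.

Finally, if $p_2\le p_1/2$, then $\Delta\ge p_1/2$. Otherwise $J_2\le\Delta^2/p_2\le2\Delta^2/p_1$. ∎

**Proof of Lemma A.3.** Fix $i\ge2$. Condition on $S:=N_1+N_i$ and on all other counts, and let $R$ be the largest of those other counts, or zero if there are none. Then $N_i$ is binomial with $S$ trials and success probability below $1/2$. Let $f$ be its mass function.

Let $x_0$ be the least value of $N_i$ for which $i$ is a leader and $(n_1-n_2)^2\ge hn_1$. If there is no such value, this conditioning contributes nothing. The lead at $x_0$ is $g:=\min\{x_0-R,\,2x_0-S\}$. We have $g^2\ge hx_0$ and $g\le x_0$, so $g\ge4$. Put $k:=\lfloor g/4\rfloor\ge g/8$.

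Whenever $N_i\ge x_0-k$, label $i$ is the unique leader. For $x_0-k\le x\le S$,
$$
f(x+1)\le\frac{S-x}{x+1}f(x)\le\left(1-\frac g{2x_0}\right)f(x),
$$
because the fraction decreases in $x$, and $S-x\le x-g/2$ at $x=x_0-k$. Iterating $k$ times and summing gives, conditionally,
$$
\mathbb P(N_i\ge x_0)\le e^{-kg/(2x_0)}\,\mathbb P(N_i\ge x_0-k)\le e^{-h/16}\,\mathbb P(i\text{ is the unique leader}).
$$
Remove the conditioning and sum over $i$. The events on the right are disjoint, which proves the lemma. ∎

**Proof of Lemma A.4.** The rule that stops at the first occurrence of $S_n$ has error at most $\sum_n\delta/(2n^2)\le\delta$. Its mean is at most $1+\sum_n\mathbb P(S_n^c)$.

Let $X_n$ be the posterior error of plurality given $(n,n_1,\dots,n_{L-1})$. Since $S_n$ is determined by this state, $\mathbb E[X_n\mathbf 1_{S_n}]\le\delta/(2n^2)$. By Markov's inequality,
$$
\mathbb P(n^{\star,L}>n)\le\mathbb P(X_n>\delta)\le\mathbb P(S_n^c)+\frac1{2n^2}.
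$$
Summing over $n$ proves (a).

For (b), the probability of stopping wrongly at time $n$ is at most $\mathbb E[X_n\mathbf 1\{X_n\le\delta\}]\le\delta$. By (3), it is also at most $Ke^{-c_\lambda n}$ for some $c_\lambda>0$. Summing the smaller of these two bounds over $n$ gives $O_\lambda(\delta\ell)$. ∎
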